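# Multi-Label Neural Collapse under Imbalance: Short Proofs and a Corrected Structure Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Yang, Li and Hui (2026) state two theorems on multi-label Neural Collapse with imbalanced data: a spectral lower bound on the risk, and a four-part description of the global minimizers. We prove a stronger form of the lower bound using only the inequalities of Jensen and Cauchy–Schwarz. The first two structural statements follow directly from stationarity. The other two, self-duality and label-set generation, are **false as stated**, so the structure theorem has no proof at full strength. We give a seven-sample counterexample that meets all its hypotheses. We then find the exact condition under which these statements hold for classifiers of maximal rank, and prove its sufficiency by completing a square. Finally, under multiplicity-one imbalance, we show that tag-wise averaging of features fails for small positive regularization but holds in the limit.

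## 1. Introduction

Neural Collapse (NC) is the tendency of last-layer features to concentrate at their class means, which on balanced data align with the classifier and form a simplex equiangular tight frame (ETF) (Papyan et al., 2020). Li et al. (2024) extended this picture to the pick-all-labels (PAL) loss. When the data are balanced within each multiplicity, the feature of a label set is a scaled average of the features of its tags. They conjectured that this relation survives imbalance among single-label samples.

Ma et al. (2026) address the conjecture with a lower bound (their Theorem 4.1) and a structure theorem (their Theorem 4.3). The proof of the latter assumes at the outset that an affine minorant of the loss is attained at every label set, with one parameter per multiplicity. However, a minimizer need not attain a given lower bound, and here the conclusion itself fails.

**Our Contributions.**

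- **A short proof of the lower bound.** Theorem 4.1 contains the bound of Ma et al. at full strength. Their chain of a parametrized Young inequality, a spectral inequality, a trace inequality and an estimate on label-wise means is replaced by one application of Cauchy–Schwarz.
- **A corrected structure theorem.** Theorem 4.3 gives the structure common to all minimizers. Theorem 4.4 gives a criterion for self-duality and label-set generation.
- **A counterexample.** Both properties fail on seven samples (Section 5).
- **The scaled-average conjecture.** In the bias-free model, the conjectured relation is asymptotic rather than exact (Theorem 4.7).

## 2. Related Works

**Neural Collapse on balanced datasets.** Zhu et al. (2021) analyze the unconstrained features model through an affine minorant of cross-entropy and the balance identity (3) below. They also perturb along the kernel of the classifier, as we do in Section 5. Our completed square is an explicit form of the usual dual certificate for the nuclear-norm relaxation used by these authors, Thrampoulidis et al. (2022), and Hong and Ling (2023).

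**Neural Collapse on imbalanced datasets.** For single-label data, it is known that imbalance can destroy the alignment of classifiers and features (Thrampoulidis et al., 2022; Hong and Ling, 2023). This suggested our counterexample. Thrampoulidis et al. also show that weak regularization prevents minority collapse. For step imbalance, they identify the limiting logits with the centered label matrix, using the sign pattern of its polar factor. Abrahao (2026) obtains this sign pattern for arbitrary single-label counts. Theorem 4.7 uses the same certificate.

**Multi-label Neural Collapse under PAL.** The affine PAL minorant, which we rederive, is due to Li et al. (2024). So is the balanced case of Corollary 4.5, in a model that also has a bias. Zhao et al. (2024) prove directional convergence for general soft labels, and show that the centered label matrix solves the limiting problem for symmetric supports.

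## 3. Problem Setting

### 3.1 Basic Notation

**Data.** Sample $i\in[N]$ has a label set $S_i\subset[K]$ of multiplicity $1\le |S_i|\le M\le K-1$. There are $N_m$ samples of multiplicity $m$, and $N_m^k$ of them contain $k$. Write $r_k=N_1^k$. Let $y_S$ be the indicator vector of $S$, and put
$$
\Pi=I-\tfrac1K\mathbf 1\mathbf 1^\top,\qquad x_S=\Pi y_S,\qquad Y=[x_{S_1},\dots,x_{S_N}],\qquad \Sigma_m=\sum_{i:|S_i|=m}x_{S_i}x_{S_i}^\top .
$$
A matrix is *centered* if its columns lie in $\mathbf 1^\perp$. Since $\|x_S\|^2=m(K-m)/K$ when $|S|=m$, the mean eigenvalue of $\Sigma_m$ on $\mathbf 1^\perp$ is
$$
s_m=\frac{N_m\,m(K-m)}{K(K-1)} .
$$
The spectral constant $\kappa_m$ is the least eigenvalue of $\Sigma_m/N_m$ on $\mathbf 1^\perp$. Thus $\kappa_m\le s_m/N_m$.

**Model.** Let $W\in\mathbb R^{K\times d}$ have rows $w_k^\top$, and let $H\in\mathbb R^{d\times N}$ have one feature column per sample. With $\sigma$ the softmax map, the PAL loss is $\ell(z,S)=-\sum_{k\in S}\log\sigma_k(z)$. For $Z=[z_1,\dots,z_N]$, set $\mathcal L(Z)=\sum_i\ell(z_i,S_i)$ and $g=\mathcal L/N$. The objective is
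$$
f(W,H)=g(WH)+\tfrac{\lambda_W}2\|W\|_F^2+\tfrac{\lambda_H}2\|H\|_F^2,\qquad \lambda_W,\lambda_H>0 .
$$
It is continuous and coercive, so global minimizers exist.

**Derivatives.** For $|S|=m$ we have $-\nabla\ell(z,S)=y_S-m\sigma(z)\in\mathbf 1^\perp$. The second derivative in a direction $v$ is $m$ times the variance of the entries of $v$ under $\sigma(z)$. Hence $\mathcal L$ is convex, and strictly convex on centered matrices. Direct substitution gives
$$
y_S-m\sigma(\Delta x_S)=\frac{K}{me^{\Delta}+K-m}\,x_S\qquad(\Delta\in\mathbb R). \tag{1}
$$
With the centered matrix $R=-\nabla\mathcal L(WH)$, the critical points of $f$ are the solutions of
$$
N\lambda_HH=W^\top R,\qquad N\lambda_WW=RH^\top. \tag{2}
$$
Evaluating $W^\top RH^\top$ in two ways shows that they satisfy
$$
\lambda_WW^\top W=\lambda_HHH^\top. \tag{3}
$$

### 3.2 Assumptions

We keep the standing hypotheses of Ma et al.

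**Assumption 3.1.** For all $m\le M$ and $k\in[K]$, we have $N_m^k>0$ and $\kappa_m>0$.

Multiplicity $m$ is *isotropic* if $\Sigma_m=s_m\Pi$. By symmetry, this holds when all $m$-sets occur equally often. The data are *singleton-imbalanced* if $K\ge3$, every multiplicity $m\ge2$ is isotropic, and the $r_k$ are not all equal. The imbalanced datasets in the experiments of Ma et al. are of this kind.

## 4. Main Results

**Theorem 4.1 (Lower bound).** *Fix constants $c_m>0$, and define*
$$
\gamma_m=\frac{m}{(1+c_m)(K-m)},\qquad
b_m=\frac{mc_m}{1+c_m}\log\frac{m(1+c_m)}{c_m}+\frac{m}{1+c_m}\log\big((K-m)(1+c_m)\big),
$$
$$
\Gamma_2=\frac1N\sum_mN_mb_m,\qquad
\beta=\Big\|\sum_m\Big(\frac{K\gamma_m}{m}\Big)^2\Sigma_m\Big\|_{\rm op}^{1/2},
$$
$$
A_m=\Bigg(\frac{m(K-m)}{K\kappa_m}\Bigg[\frac{2K}{N_m}+\frac{2K^2}{m^2}\max_{|S|=m}\sum_{j\in S}\frac1{N_m^j}\Bigg]\Bigg)^{1/2}.
$$
*At every critical point of $f$, with $\rho=\|W\|_F^2$,*
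$$
g(WH)-\Gamma_2\ \ge\ -\frac{\beta}{N}\sqrt{\frac{\lambda_W}{\lambda_H}}\,\rho,
\qquad\text{and}\qquad
\beta\le\frac1{\sqrt2}\sum_mN_m\gamma_mA_m. \tag{4}
$$

**Remark 4.2.** Replacing $\beta$ by $\sum_mN_m\gamma_mA_m$ gives the bound of Ma et al., who write $c_{1,m},\gamma_{1,m},c_{2,m}$ for $c_m,\gamma_m,b_m$. Their bound is therefore strict whenever $W\ne0$. The first inequality in (4) does not need Assumption 3.1.

Their structure theorem asserts four properties of every global minimizer, with constants $C_m>0$. Here and below, $S$ ranges over the label sets that occur.

- **(P1) Centering:** $\sum_kw_k=0$.
- **(P2) Collapse:** samples with label set $S$ share one feature $h_S$. We write $h_k=h_{\{k\}}$.
- **(P3) Centered self-duality:** $h_k-\frac1K\sum_jh_j=C_1w_k$ for all $k$.
- **(P4) Label-set generation:** $h_S=C_m\sum_{k\in S}w_k$ whenever $|S|=m\ge2$.

They write the summands in (P4) as $\sqrt{r_k}\,u_k$ with $u_k=w_k/\sqrt{r_k}$, which is the same statement.

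**Theorem 4.3 (General structure).** *Every critical point satisfies (P1) and (P2), and $h_S$ is the unique solution of*
$$
N\lambda_H\,h_S=\sum_{k\in S}w_k-|S|\sum_{j=1}^K\sigma_j(Wh_S)\,w_j. \tag{5}
$$

From now on we take $\lambda_W=\lambda_H$ and put $\tau=N\sqrt{\lambda_W\lambda_H}$. This loses no generality: multiplying $W$ and dividing $H$ by $(\lambda_W/\lambda_H)^{1/4}$ equalizes the penalties and only rescales the constants $C_m$. Consider the following system in positive unknowns $\alpha,C_1,\dots,C_M$:
$$
\tau C_m\big(me^{\alpha C_m}+K-m\big)=K\quad(1\le m\le M),\qquad\quad \sum_mC_m^2\Sigma_m=\Pi. \tag{$\star$}
$$
For each $\alpha\ge0$, the $m$-th scalar equation has a unique positive root $C_m(\alpha)$. This root decreases continuously from $1/\tau$ to $0$ as $\alpha$ runs from $0$ to $\infty$.

**Theorem 4.4 (Criterion for self-duality and generation).** *Let $d\ge K-1$.*

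*(a) If $(\star)$ has a solution, then the global minimizers are exactly the pairs with*
$$
WW^\top=\alpha\Pi,\qquad h_S=C_{|S|}\sum_{k\in S}w_k\quad\text{for all }S.
$$
*In particular, they satisfy (P1)–(P4).*

*(b) Suppose a critical point with $\operatorname{rank}W=K-1$ satisfies (P3), or satisfies (P4) for a single $m\ge2$. Then $(\star)$ has a solution.*

**Corollary 4.5 (Isotropic data).** *If $d\ge K-1$ and all multiplicities are isotropic, then every global minimizer satisfies (P1)–(P4).*

**Corollary 4.6 (Imbalanced data).** *For singleton-imbalanced data, every critical point with $\operatorname{rank}W=K-1$ violates (P3), and violates (P4) at each $m\in\{2,\dots,M\}$.*

The last theorem describes what replaces these properties. Put $\Sigma=YY^\top$, and let $L$ be the pseudoinverse of $\Sigma^{1/2}$.

**Theorem 4.7 (Scaled averages under imbalance).** *Fix singleton-imbalanced data and $d\ge K-1$. Let $\tau\to0$ and $t=\log(1/\tau)$. The following hold uniformly over global minimizers.*

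*(a) We have $WW^\top=t\Sigma^{1/2}+O(1)$ and $h_S=W^\top Ly_S+O(t^{-1/2})$. Hence $\|h_S\|$ has order $t^{1/2}$, and*
$$
h_S=\sum_{k\in S}h_k+O(t^{-1/2}).
$$

*(b) For all small $\tau$, (P3) fails, and (P4) fails at each $m\in\{2,\dots,M\}$.*

*(c) If every pair of labels occurs as a label set, then for all small $\tau$ no constant $C$ satisfies $h_{\{k,l\}}=C(h_k+h_l)$ for all $k\ne l$.*

The proofs are in Appendix B.

## 5. A Seven-Sample Counterexample

Take $K=3$, $d\ge2$, $\lambda_W=\lambda_H<1/14$, and the label sets
$$
\{1\},\ \{1\},\ \{2\},\ \{3\},\ \{1,2\},\ \{1,3\},\ \{2,3\}.
$$
Here $\Sigma_1\succeq\Pi$ and $\Sigma_2=\Pi$. So Assumption 3.1 holds and the data are singleton-imbalanced.

**Proposition 5.1.** *Every global minimizer for these data violates both (P3) and (P4).*

*Proof.* By Corollary 4.6, it suffices to exclude $\operatorname{rank}W\le1$. In that case choose a unit vector $v$ with $Wv=0$. By (2), $v^\top H=0$.

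Fix $k$, and add $\varepsilon v$ both to $w_k$ and to the feature of one sample labeled $\{k\}$. The $k$-th logit of that sample increases by $\varepsilon^2$, and no other logit changes. So $Nf$ changes by
$$
\varepsilon^2\big(\tau-1+\sigma_k(Wh_k)\big)+O(\varepsilon^4).
$$
Minimality gives $\sigma_k(Wh_k)\ge1-\tau>1/2$. Thus each $w_k$ is the strict maximizer of the linear function $\langle\cdot,h_k\rangle$ among $w_1,w_2,w_3$. This is impossible for the middle one of three collinear points. ∎

## 6. Conclusion and Future Perspectives

### 6.1 Summary of Key Contributions

The lower bound, centering and collapse hold in the full generality claimed by Ma et al., and each has a short proof. Self-duality and label-set generation do not. At rank $K-1$, either one forces the classifier to be a simplex ETF and the data to satisfy $(\star)$.

### 6.2 Limitations and Future Work

We do not classify the minimizers of lower rank that satisfy (P3) or (P4). Some rank hypothesis is needed in Theorem 4.4(b), since the zero critical point satisfies both. Our results concern the bias-free model, and Theorem 4.7 does not cover anisotropic higher multiplicities.

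## Appendix A. Proof Sketches

For Theorem 4.1, we bound the loss by a tangent plane and estimate a single inner product. Theorem 4.3 is read off from (2). For Theorems 4.4(a) and 4.7, we write the objective as a convex function of the logits plus a square (Lemma C.1). For Theorem 4.4(b), maximal rank lets us cancel $W^\top$ in (5), which determines the softmax probabilities and hence the logits. No result from the references is assumed.

## Appendix B. Proofs of the Main Results

### B.1 Proof of Theorem 4.1

For $|S|=m$, let $q$ be the probability vector that spreads mass $c_m/(1+c_m)$ uniformly on $S$ and the rest uniformly off $S$. Then
$$
-m\sum_jq_j\log q_j=b_m,\qquad y_S-mq=\frac{K\gamma_m}{m}x_S .
$$
Jensen's inequality gives $\log\sum_je^{z_j}\ge\sum_jq_j(z_j-\log q_j)$. Therefore
$$
\ell(z,S)\ge b_m-\frac{K\gamma_m}{m}\langle x_S,z\rangle .
$$
Let $B$ have columns $(K\gamma_m/m)x_{S_i}$, where $m=|S_i|$, so that $\|B\|_{\rm op}=\beta$. Sum over the samples, then use Cauchy–Schwarz and the trace of (3):
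$$
N\big(g(WH)-\Gamma_2\big)\ge-\langle B,WH\rangle\ge-\beta\|W\|_F\|H\|_F=-\beta\sqrt{\lambda_W/\lambda_H}\,\rho .
$$
Finally, $\kappa_m\le s_m/N_m$ gives $A_m^2\ge2K(K-1)/N_m$. Hence
$$
\beta\le\|B\|_F\le\sum_m\gamma_m\sqrt{N_mK(K-m)/m}\le\frac1{\sqrt2}\sum_mN_m\gamma_mA_m. \qquad∎
$$

### B.2 Proof of Theorem 4.3

Since $R$ is centered, the second equation in (2) gives (P1). The first says that each feature with label set $S$ is a critical point of
$$
h\mapsto\ell(Wh,S)+\tfrac12N\lambda_H\|h\|^2 .
$$
This function is strongly convex, so it has exactly one critical point. Its critical-point equation is (5). ∎

### B.3 Proof of Theorem 4.4

**(a)** Let $U$ have columns $C_{|S_i|}x_{S_i}$, so that $UU^\top=\Pi$ by $(\star)$. By Theorem 4.3 we may restrict to centered $W$, for which Lemma C.1 gives
$$
Nf(W,H)=\Phi_U(WH)+\tfrac\tau2\|H-W^\top U\|_F^2,\qquad \Phi_U(Z)=\mathcal L(Z)+\tau\langle U,Z\rangle .
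$$
By (1) and $(\star)$, $\nabla\Phi_U(\alpha U)=0$. So $\alpha U$ is the unique centered minimizer of $\Phi_U$.

Hence $Nf\ge\Phi_U(\alpha U)$, with equality exactly when $H=W^\top U$ and $WW^\top U=\alpha U$. The last equation is equivalent to $WW^\top=\alpha\Pi$, and such $W$ exist because $d\ge K-1$.

**(b)** Since $W$ is centered of rank $K-1$, the map $W^\top$ is injective on $\mathbf 1^\perp$.

*Step 1: (P3) implies $h_k=C_1w_k$.* Let $H_1=[h_1,\dots,h_K]$, and let $P$ have columns $\sigma(Wh_k)$. Equation (5) reads $\tau H_1=W^\top(I-P)$, and (P3) reads $H_1\Pi=C_1W^\top$. Injectivity gives $(I-P)\Pi=\tau C_1\Pi$. Thus, for some vector $q$,
$$
P=\mu I+q\mathbf 1^\top,\qquad \mu=1-\tau C_1 .
$$
The columns of $P$ are positive probability vectors, so $q_j>\max(0,-\mu)$ and $\sum_jq_j=1-\mu>0$. It follows that $Pq=q$, and hence $H_1q=0$.

Now $Wh_k=\Pi\log(q+\mu e_k)$, with the logarithm taken entrywise. So $\sum_kq_k\log(q+\mu e_k)$ is a constant vector. Its $j$-th entry is $\varphi(q_j)$, where
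$$
\varphi(x)=(1-\mu)\log x+x\log(1+\mu/x),\qquad x>\max(0,-\mu).
$$
With $u=1+\mu/x>0$, we have $\varphi'(x)=(1-\mu)/x+(\log u-1+1/u)>0$. All $q_j$ are therefore equal. Hence $H_1\mathbf 1=0$, and $h_k=C_1w_k$.

*Step 2: $W$ is a simplex ETF.* Under either hypothesis, there are now $m\ge1$ and $C>0$ such that $h_S=CW^\top x_S$ whenever $|S|=m$. Cancelling $W^\top$ in (5) gives
$$
y_S-m\sigma(Wh_S)=\tau Cx_S .
$$
So $\sigma(Wh_S)$ takes one value on $S$ and one value off $S$, and neither depends on $S$. As the logits are centered, $CWW^\top x_S=Wh_S=\Delta x_S$ for a single $\Delta$. These $x_S$ span $\mathbf 1^\perp$ because $\kappa_m>0$. Hence $WW^\top=\alpha\Pi$, and $\alpha>0$ since $W\ne0$.

*Step 3: $(\star)$ holds.* By (1), the vector $C_{|S|}(\alpha)W^\top x_S$ solves (5) at every multiplicity, so it equals $h_S$. Let $U$ have columns $C_{|S_i|}(\alpha)x_{S_i}$. Then $H=W^\top U$ and $R=\tau U$, and the second equation in (2) becomes $W=UU^\top W$. The columns of $W$ span $\mathbf 1^\perp$, so $\sum_mC_m(\alpha)^2\Sigma_m=UU^\top=\Pi$. ∎

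### B.4 Proofs of the corollaries

*Corollary 4.5.* The matrix equation in $(\star)$ reduces to $\sum_ms_mC_m(\alpha)^2=1$. If $\tau^2<\sum_ms_m$, the intermediate value theorem gives a root $\alpha>0$, and Theorem 4.4(a) applies.

Otherwise $\|Y\|_{\rm op}\le\tau$. Since $\nabla\mathcal L(0)=-Y$, for centered $W$ we have
$$
Nf(W,H)\ge\mathcal L(0)-\langle Y,WH\rangle+\tau\|W\|_F\|H\|_F\ge\mathcal L(0).
$$
By strict convexity, equality forces $WH=0$, and then the penalty must vanish. So the only minimizer is $(0,0)$, which satisfies (P1)–(P4). ∎

*Corollary 4.6.* A solution of $(\star)$ would force $\Sigma_1=\Pi\operatorname{diag}(r_1,\dots,r_K)\Pi$ to equal $c\Pi$ for some $c$. For distinct $j,k,l$, this gives
$$
r_j=(e_j-e_k)^\top\Sigma_1(e_j-e_l)=c,
$$
contrary to imbalance. Now apply Theorem 4.4(b). ∎

### B.5 Proof of Theorem 4.7

**(a)** We have $\Sigma=\Pi E\Pi$, where $E$ is diagonal with entries $r_k+\sum_{m\ge2}s_m$. By Lemma C.2, $a_{jk}:=-L_{jk}>0$ for $j\ne k$. Since $L$ is symmetric and $L\mathbf 1=0$,
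$$
\langle Ly_S,z\rangle=\sum_{k\in S,\,j\notin S}a_{jk}(z_k-z_j). \tag{6}
$$
Put $U=LY$, so that $UU^\top=\Pi$. Choose $W_0$ with $W_0W_0^\top=t\Sigma^{1/2}$, and set $H_0=W_0^\top U$. Then $W_0$ is centered and $W_0H_0=tY$. By Lemma C.1, the logits $Z=WH$ of a global minimizer satisfy
$$
\Phi_U(Z)\le Nf(W,H)\le Nf(W_0,H_0)=\Phi_U(tY). \tag{7}
$$

Consider a column $z$ of $Z$ with label set $S$ of size $m$, and let $p=\sigma(z)$. For $k\in S$ we have $p_k\ge e^{-\ell(z,S)}\ge c:=e^{-\mathcal L(0)}$, because $f(W,H)\le f(0,0)$. The inequality $-\log x\ge1-x$ then gives
$$
\ell(z,S)-m\log m\ \ge\ \sum_{k\in S}(1-mp_k)=\sum_{k\in S,\,j\notin S}p_j\ \ge\ c\sum_{k\in S,\,j\notin S}e^{-(z_k-z_j)} .
$$
On the other hand,
$$
\ell(tx_S,S)-m\log m=m\log\Big(1+\frac{K-m}m\tau\Big)\le K\tau .
$$
Insert these bounds and (6) into (7), and divide by $\tau=e^{-t}$. With $u_{ikj}=Z_{ki}-Z_{ji}-t$, we obtain
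$$
\sum_i\sum_{k\in S_i,\,j\notin S_i}\big(ce^{-u_{ikj}}+a_{jk}u_{ikj}\big)\le NK .
$$
Each summand is bounded below and tends to $+\infty$ as $|u_{ikj}|\to\infty$. So every $u_{ikj}$ is $O(1)$. Since $Z$ is centered, $Z=tY+O(1)$.

By (3), $(WW^\top)^2=ZZ^\top=t^2\big(\Sigma+O(1/t)\big)$. The square root is smooth on positive definite operators on $\mathbf 1^\perp$, so $WW^\top=t\Sigma^{1/2}+O(1)$. In particular, $\operatorname{rank}W=K-1$ for small $\tau$.

By (2), $\tau Z=WW^\top R$. Inverting $WW^\top$ on $\mathbf 1^\perp$ gives
$$
R/\tau=LY+O(1/t). \tag{8}
$$
Therefore $H=W^\top R/\tau=W^\top LY+O(t^{-1/2})$. The leading term $W^\top Ly_S$ of $h_S$ is linear in $y_S$ and has squared norm $t\,y_S^\top Ly_S+O(1)$. This proves (a).

**(b)** Combine the rank statement above with Corollary 4.6.

**(c)** By (8), $m\sigma_k(Wh_S)\to1$ for $k\in S$, and $m\sigma_j(Wh_S)/\tau\to\sum_{l\in S}a_{jl}$ for $j\notin S$. Hence
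$$
\langle w_k-w_j,h_S\rangle=t-\log\sum_{l\in S}a_{jl}+o(1)\qquad(k\in S,\ j\notin S).
$$
Suppose the relation in (c) holds along a sequence $\tau\to0$, with $C$ depending on $\tau$. For distinct $j,k,l$, take its inner product with $w_k-w_j$. In the $h_l$ term, write $w_k-w_j=(w_l-w_j)-(w_l-w_k)$. This gives
$$
t-\log(a_{jk}+a_{jl})+o(1)=C\Big(t+\log\frac{a_{kl}}{a_{jk}a_{jl}}+o(1)\Big).
$$
So $C\to1$, and
$$
1+e^{(1-C)t}\ \longrightarrow\ a_{kl}\Big(\frac1{a_{jk}}+\frac1{a_{jl}}+\frac1{a_{kl}}\Big).
$$
The left side does not depend on $(j,k,l)$. Permuting the indices gives $a_{kl}=a_{jk}=a_{jl}$ for every triple. Thus $L$ is a multiple of $\Pi$, and so are $\Sigma$ and $\Sigma_1$. As in the proof of Corollary 4.6, this contradicts imbalance. ∎

## Appendix C. Technical Lemmas

**Lemma C.1 (Completing the square).** *Let $U\in\mathbb R^{K\times N}$ satisfy $UU^\top=\Pi$, and put $\Phi_U(Z)=\mathcal L(Z)+\tau\langle U,Z\rangle$. For centered $W$ and any $H$,*
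$$
Nf(W,H)=\Phi_U(WH)+\tfrac\tau2\|H-W^\top U\|_F^2 .
$$

*Proof.* Expand the square, using $\|W^\top U\|_F^2=\operatorname{Tr}(W^\top\Pi W)=\|W\|_F^2$ and $\langle H,W^\top U\rangle=\langle WH,U\rangle$. ∎

**Lemma C.2 (Sign pattern).** *Let $E$ be diagonal with positive diagonal entries. Then the pseudoinverse $L$ of $(\Pi E\Pi)^{1/2}$ has negative off-diagonal entries.*

*Proof.* Put $v=E^{-1}\mathbf 1$ and $Q=E^{-1}-vv^\top/(\mathbf 1^\top v)$. Then $Q$ is symmetric, $Q\mathbf 1=0$, and $\Pi E\Pi Q=\Pi$. So $Q$ is the pseudoinverse of $\Pi E\Pi$, and $L=Q^{1/2}$.

For $\theta>\|Q\|_{\rm op}$, the matrix $T=I-Q/\theta$ has positive entries and spectrum in $(0,1]$. The binomial series $\sqrt{1-x}=1-\sum_{n\ge1}\eta_nx^n$ converges on $[0,1]$ and has all $\eta_n>0$. Hence
$$
L=\sqrt\theta\,\Big(I-\sum_{n\ge1}\eta_nT^n\Big)
$$
has negative off-diagonal entries. ∎
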